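# Asymptotically sharp contraction guarantees for data-driven polyhedral invariant sets of black-box switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric algorithm of Wang and Jungers builds a polytope from $N$ uniformly sampled one-step observations of a stable switched linear system in $\mathbb R^n$. We strengthen its probabilistic contraction guarantee by replacing spherical caps with the convex cones on which the sampled constraints can fail. For every origin-symmetric polytope, the new guarantee is optimal among those that use the data only through the computed set: its sample size is minimal up to a factor $1+o(1)$ as the confidence tends to one. For invertible modes and a sufficiently round initial polytope, it certifies the contraction rate $1+O((\ln N/N)^{2/(n-1)})$. The earlier guarantee is limited to the exponent $1/(n-1)$ unless the Euclidean ball is invariant. For arbitrary modes and large $N$, a suitably padded algorithm returns, with prescribed confidence, an exactly invariant polytope within $O((\ln N/N)^{1/(n-1)})$ of the minimal one. The constants are large, so the gains are asymptotic.

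## I. Introduction

A switched linear system evolves by applying, at each step, one matrix from a given family. Its behavior under arbitrary switching is hard to predict from the individual matrices [1], [2], and invariant sets are a standard way to bound it [3]. Polytopes are well suited to this task, since a stable system always has an invariant polytope but may have no invariant ellipsoid. When the matrices are known, such a polytope is found by a forward reachability iteration [4].

When the matrices are unknown, guarantees must come from observations. Kenanian et al. [5] obtained probabilistic guarantees for ellipsoids, which were later refined in [6] and extended to adaptive sampling [7] and noisy data [8]. Sum of squares certificates are treated in [9], [10], and [10] gives bounds for every feasible solution of the sampled problem. These results concern Lyapunov functions with a fixed number of parameters. The polyhedral case, where the number of vertices depends on the data, was addressed by Wang and Jungers [11]. Their contraction theorem covers the sphere by caps and measures how much the computed polytope varies over a cap around each vertex. To our knowledge, it is still the best contraction guarantee for their algorithm, and no lower bound was available.

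We improve that theorem in three ways. First, we define an inflation factor for every convex set and prove that it converts sampled contraction into true contraction, simultaneously for all convex sets (Theorem 1). At fixed confidence and for large $N$, this is at least as good as the bound of [11] for every polytope. Second, we prove a matching lower bound for every symmetric polytope, valid for all guarantees that depend on the data only through the computed set (Theorem 2). Third, we double the exponent of convergence for invertible modes and round initial sets, and we obtain exact invariance for all stable systems, for large $N$, by padding the iteration (Theorem 3).

One can also try to identify the matrices. This is NP-hard in general [12], although noiseless mixtures of linear regressions with Gaussian inputs can now be recovered in polynomial time [13]. Theorem 2 does not constrain such methods. We therefore also consider a wider sampling model, which allows noise and state-dependent switching. In that model, for symmetric polytopes in fixed dimension, no invariance test of any kind saves more than a logarithmic factor in samples (Theorem 4).

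Our tools come from convex geometry. The inflation factor adapts the floating body [14], [15], and for ellipsoids it recovers the factor of [5], in the form of [8, Proposition 9]. Convex sets avoided by random points were studied in the plane in [16] and in every dimension by Peres and Yang [17]. Lemma 3 is a spherical, randomized counterpart of the inner approximations used in [17], with an explicit constant. We claim no novelty for the asymptotic size of empty convex sets.

Section II fixes the setting, and Section III describes the algorithm and the known guarantee. Section IV contains the new guarantees. Section V compares the two on an example.

**Notation.** Throughout, $n\ge2$. The Euclidean unit sphere and ball are $\mathbb S$ and $\mathbb B$, and $v_n=\operatorname{vol}\mathbb B$. We use the standard facts $2v_{n-1}/n\le v_n<2v_{n-1}$, $v_n=2\pi v_{n-2}/n$ and $v_n\le(2\pi e/n)^{n/2}$. The uniform probability on $\mathbb S$ is $\mu$. For a cone $V$ we write $\mu(V):=\mu(V\cap\mathbb S)=\operatorname{vol}(V\cap\mathbb B)/v_n$.

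The closed spherical cap with direction $u$ and angle $\theta$ is $\mathrm{Cap}(u,\theta)$. For $\epsilon\in(0,1/2)$, $\theta(\epsilon)$ is the angle of a cap of measure $\epsilon$, and $\delta(\epsilon):=\cos\theta(\epsilon)$. As $\epsilon\to0$, $\theta(\epsilon)$ is asymptotic to a constant times $\epsilon^{1/(n-1)}$.

A *C-set* is a compact convex set with the origin in its interior, and a *C-polytope* is a polyhedral C-set. A C-set $S$ is *symmetric* if $S=-S$. Its gauge is $\|x\|_S:=\min\{t\ge0:x\in tS\}$ and its support function is $h_S(a):=\max_{x\in S}a^Tx$. We let $d(S)$ be the largest and $D(S)$ the smallest number with $d(S)\mathbb B\subseteq S\subseteq D(S)\mathbb B$, and we set $\kappa(S):=\operatorname{vol}(D(S)\mathbb B)/\operatorname{vol}S$.

## II. Preliminaries and problem statement

Consider the system
$$x(t+1)=A_{\sigma(t)}x(t),\qquad\sigma(t)\in\mathcal M:=\{1,\dots,M\},\tag{1}$$
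with unknown modes $\mathcal A=\{A_1,\dots,A_M\}$. Let $\mathcal A^j$ be the set of products of $j$ modes, with $\mathcal A^0=\{I\}$. We assume that the system is *stable*, meaning that its joint spectral radius $\rho(\mathcal A):=\lim_j\max_{G\in\mathcal A^j}\|G\|^{1/j}$ is less than $1$. Then $H:=\sum_{j\ge0}\max_{G\in\mathcal A^j}\|G\|$ is finite.

**Definition 1.** A C-set $S$ is *$\lambda$-contractive* if $AS\subseteq\lambda S$ for all $A\in\mathcal A$. Values $\lambda>1$ are allowed. The set is *invariant* if it is $1$-contractive.

For a C-polytope $X$, let $R_\infty$ be the smallest convex invariant set containing $X$. It is a C-polytope [4], [11].

As in [11], the sample $\omega_N=\{(x_i,\sigma_i)\}_{i=1}^N$ is i.i.d. and uniform on $\mathbb S\times\mathcal M$. Only $x_i$ and $y_i:=A_{\sigma_i}x_i$ are observed. By linearity, $(-x_i,-y_i)$ is also a transition. For a C-set $S$ and $r>0$, the sampled constraints are
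$$\|\xi y_i\|_S\le r\|\xi x_i\|_S,\qquad i=1,\dots,N,\quad\xi=\pm1.\tag{2}$$
We ask which contraction rate can be deduced from (2) when $S$ has been computed from the same data.

## III. Data-driven computation of polyhedral invariant sets

### A. The geometric algorithm with padding

Let $Q:=\operatorname{conv}\{\pm x_1,\dots,\pm x_N\}$ and
$$\Omega(S):=\{\xi y_i/\|\xi x_i\|_S:\ i\le N,\ \xi=\pm1\}.$$
Given a C-polytope $X$ and $\eta\ge0$, define
$$\tilde R^\eta_0=X,\qquad\tilde R^\eta_{k+1}=\Phi(\tilde R^\eta_k),\qquad\Phi(S):=\operatorname{conv}(X\cup\Omega(S))+\eta Q.\tag{3}$$
The padding $\eta Q$ acts as an artificial disturbance, as in the theory of disturbance invariant sets [18]. The algorithm of [11] is the iteration $S\mapsto\operatorname{conv}(S\cup\Omega(S))$ started at $X$. We denote its limit by $\tilde R_\infty$.

**Proposition 1.** The sets (3) increase to a C-polytope $\tilde R^\eta_\infty$. This polytope is a fixed point of $\Phi$, satisfies (2) with $r=1$, and lies in $R_\infty+\eta H\mathbb B$. Moreover, $\tilde R^0_\infty=\tilde R_\infty$.

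*Proof:* If $S\subseteq S'$, each point of $\Omega(S)$ lies between the origin and the corresponding point of $\Omega(S')$. So $\Phi$ is monotone, and the sequence increases because $X\subseteq\Phi(X)$.

Let $U:=R_\infty+\eta\sum_{j\ge1}\operatorname{conv}\bigcup_{G\in\mathcal A^j}G\mathbb B$. This set is convex, contains $X$, and contains $A(U+\eta\mathbb B)$ for every mode $A$. Since $\Omega(S)\subseteq\bigcup_AAS$, induction gives $\tilde R^\eta_k\subseteq U+\eta\mathbb B\subseteq R_\infty+\eta H\mathbb B$.

The $2N$ numbers $1/\|\xi x_i\|_{\tilde R^\eta_k}$ are thus nondecreasing and bounded. Passing to the limit in (3) gives a polyhedral fixed point $S$. The inclusion $\Omega(S)\subseteq S$ is (2) with $r=1$. Finally, for $\eta=0$, the inclusions $X\subseteq\tilde R^0_k\subseteq\tilde R^0_{k+1}$ give $\tilde R^0_{k+1}=\operatorname{conv}(\tilde R^0_k\cup\Omega(\tilde R^0_k))$. $\Box$

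### B. The known guarantee

For a C-polytope $S$, let
$$\lambda_{\rm cap}(S,\epsilon):=\max_{u\text{ vertex of }S}\ \max_{x\in\mathrm{Cap}(u,\theta(\epsilon))}\frac{\|u\|\,\|x\|_S}{\delta(\epsilon)},\qquad\mathcal B_{\rm cap}(\epsilon;N):=\frac{M(1-\epsilon/M)^N}{\mu(\mathrm{Cap}(\cdot,\theta(\epsilon)/2))}.\tag{4}$$
The first quantity is written $1/\underline\gamma(S,\epsilon)$ in [11]. When $\theta(\epsilon)<\pi/4$, define $\epsilon^+$ by $\theta(\epsilon^+)=2\theta(\epsilon)$. Theorem 2 of [11] states that $\tilde R_\infty$ is $\lambda_{\rm cap}(\tilde R_\infty,\epsilon^+)$-contractive with probability at least $1-\mathcal B_{\rm cap}(\epsilon;N)$. We use this statement only for comparison.

## IV. Probabilistic set invariance guarantees

### A. Violation cones and the inflation factor

**Definition 2.** For a C-set $S$ and $a\in\mathbb R^n$, the *violation cone* is $V(S,a):=\{x:a^Tx>\|x\|_S\}$. For $\epsilon\in(0,1/2)$, the *inflation factor* is
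$$\Lambda(S,\epsilon):=\max\{h_S(a):\ \mu(V(S,a))\le\epsilon\}.\tag{5}$$

The cone $V(S,a)$ is open and convex, because $a^Tx-\|x\|_S$ is concave. The feasible set in (5) contains $0$ and is closed by Fatou's lemma. It is bounded because $\mu(V(S,a))\to1/2$ as $\|a\|\to\infty$. So the maximum is attained, and it is nondecreasing in $\epsilon$.

Geometrically, consider all half-spaces that cut off at most a fraction $\epsilon$ of $\partial S$, as seen from the origin. Then $S/\Lambda(S,\epsilon)$ is the largest multiple of $S$ that survives all these cuts.

**Lemma 1.** Let $\epsilon\in(0,1/2)$, and let $S,T,K,S_1,\dots,S_m$ be C-sets.

(i) If $\alpha T\subseteq S\subseteq T$ with $\alpha>0$, then $\Lambda(S,\epsilon)\le\Lambda(T,\epsilon)/\alpha$. Also, $\Lambda(\operatorname{conv}\bigcup_jS_j,\epsilon)\le\max_j\Lambda(S_j,\epsilon)$.

(ii) We have $\Lambda(S,\epsilon)\ge1/\delta(\epsilon)$. If $S$ is a symmetric ellipsoid and $\kappa(S)\epsilon<1/2$, then $\Lambda(S,\epsilon)\le1/\delta(\kappa(S)\epsilon)$.

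(iii) If $S$ is symmetric, $t>0$ and $2n(1+t)^n\kappa(S)\epsilon<t^{n-1}$, then $\Lambda(S,\epsilon)\le1+t$.

(iv) Let $0<d\le d(K)$ and $K+\eta\mathbb B\subseteq D\mathbb B$. If $\zeta:=(2nD^n\epsilon/d)^{1/(n-1)}\le\eta$, then $\Lambda(K+\eta\mathbb B,\epsilon)\le1+\zeta^2/(\eta d)$.

The next lemma compares $\Lambda$ with (4). For a C-polytope $S$, let $\varphi(S)\in(0,\pi/2)$ be the largest angle between a vertex and the outer normal of a facet containing it.

**Lemma 2.** For every C-polytope $S$ and $\epsilon\in(0,1/2)$:

(i) $\Lambda(S,\epsilon/2)\le\lambda_{\rm cap}(S,\epsilon)$;

(ii) $\lambda_{\rm cap}(S,\epsilon)\ge1+\tan\varphi(S)\tan\theta(\epsilon)$, and $\tan\varphi(S)\ge\frac1\pi\ln\frac{D(S)}{d(S)}$.

Both lemmas are proved in the appendix.

### B. Contraction analysis

The violation cones of a computed set depend on the data, so we control all convex cones at once.

**Definition 3.** The sample $\omega_N$ is *$\epsilon$-piercing* if, for every $\sigma\in\mathcal M$, every open convex cone of measure at least $\epsilon$ contains a point $\pm x_i$ with $\sigma_i=\sigma$.

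Fix $s\in(0,1)$. Let $L$ be the least integer such that the convex hull of $L$ independent uniform points of $\mathbb B$ has volume greater than $sv_n$ with probability at least $1/2$. Put $C_{n,s}:=(2n)^{nL}$. The following lemma, also proved in the appendix, takes the place of a covering number bound.

**Lemma 3.** (i) We have $n<L\le\lceil\frac{4n}\alpha\ln\frac4\alpha\rceil$, where $\alpha=(1-s^{2/n})^{(n+1)/2}/(4n)$.

(ii) For every $\epsilon\in(0,1/2)$ there is a random convex polyhedral cone $\Gamma$, with $s\epsilon\le\mu(\Gamma)\le\epsilon$, such that every open convex cone $V$ with $\mu(V)\ge\epsilon$ satisfies
$$\mathbb P(\Gamma\subseteq V\cup\{0\})\ge\epsilon^{n-1}/C_{n,s}.$$

We can now state the main result.

**Theorem 1.** Let $\omega_N$ be i.i.d. and uniform on $\mathbb S\times\mathcal M$. For $\epsilon\in(0,1/2)$ and $s\in(0,1)$, let
$$\mathcal B(\epsilon;N):=\frac{MC_{n,s}}{\epsilon^{n-1}}\Big(1-\frac{2s\epsilon}M\Big)^N.\tag{6}$$
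With probability at least $1-\mathcal B(\epsilon;N)$, the sample is $\epsilon$-piercing. For an $\epsilon$-piercing sample, all C-sets $S,T$ and all $r>0$ satisfy
$$\|\xi y_i\|_T\le r\|\xi x_i\|_S\ \ \forall i,\xi\quad\Longrightarrow\quad AS\subseteq r\Lambda(S,\epsilon)\,T\ \ \forall A\in\mathcal A.\tag{7}$$
In particular, every C-set satisfying (2) is then $r\Lambda(S,\epsilon)$-contractive, and $\tilde R_\infty$ is $\Lambda(\tilde R_\infty,\epsilon)$-contractive.

*Proof:* Say that mode $\sigma$ *misses* a cone if the cone contains no point $\pm x_i$ with $\sigma_i=\sigma$. Draw $\Gamma$ from Lemma 3 independently of $\omega_N$. The set $\Gamma\cap-\Gamma$ is a proper subspace, so $\mu(\Gamma\cup-\Gamma)\ge2s\epsilon$. Hence
$$Z_\sigma:=\mathbb P(\sigma\text{ misses }\Gamma\mid\omega_N)\quad\text{satisfies}\quad\mathbb EZ_\sigma\le(1-2s\epsilon/M)^N.$$
If $\sigma$ misses an open convex cone of measure at least $\epsilon$, then $Z_\sigma\ge\epsilon^{n-1}/C_{n,s}$ by Lemma 3. Markov's inequality and a union bound over $\sigma$ prove the first claim.

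Now let the sample be $\epsilon$-piercing and assume the left side of (7). Take a mode $\sigma$ and a vector $c$ with $h_T(c)\le1$, and put $a:=A_\sigma^Tc/r$. Whenever $\sigma_i=\sigma$,
$$a^T(\xi x_i)=c^T(\xi y_i)/r\le\|\xi y_i\|_T/r\le\|\xi x_i\|_S.$$
So $\sigma$ misses $V(S,a)$, and therefore $\mu(V(S,a))<\epsilon$. By (5), $c^TA_\sigma x\le r\Lambda(S,\epsilon)$ for all $x\in S$. Maximizing over $c$ gives $\|A_\sigma x\|_T\le r\Lambda(S,\epsilon)$. $\Box$

Since (7) holds for all sets at once, $X$ and $\eta$ may be chosen after seeing the data, and the iteration may be stopped early. For a failure probability $\beta\in(0,1)$, define
$$\epsilon_N:=\frac M{2sN}\ln\frac{MC_{n,s}N^{n-1}}\beta.\tag{8}$$
Since $\epsilon_N\ge1/N$, we have $\mathcal B(\epsilon_N;N)\le\beta$ whenever $\epsilon_N<1/2$.

**Corollary 1.** Fix $n,M,\beta$ and $s>1/2$. For all sufficiently large $N$, every $\epsilon$ with $\theta(\epsilon)<\pi/4$ and $\mathcal B_{\rm cap}(\epsilon;N)\le\beta$ satisfies $\epsilon^+\ge2\epsilon_N$. Consequently, $\Lambda(S,\epsilon_N)\le\lambda_{\rm cap}(S,\epsilon^+)$ for every C-polytope $S$.

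*Proof:* The inequality $\mathcal B_{\rm cap}\le1$ implies $(1-\epsilon/M)^N\le\epsilon$, and hence $\epsilon\ge(1-o(1))M\ln N/N$. The map $\epsilon\mapsto\epsilon^+$ is increasing, and $\epsilon^+\sim2^{n-1}\epsilon$ near $0$. Thus $\epsilon^+\ge(2^{n-1}-o(1))M\ln N/N$. On the other hand, $2\epsilon_N\sim\frac{n-1}sM\ln N/N$, and $\frac{n-1}s<2(n-1)\le2^{n-1}$. Lemma 2(i) gives the last claim. $\Box$

**Remark 1.** The constant $C_{n,s}$ is large, and (4) can be the better bound for moderate $N$. The prefactor in (6) disappears if $S=T$ is fixed before sampling, for instance in a validation step. Indeed, let $\lambda^*=h_S(A_\sigma^Tc)$, with $h_S(c)=1$, be the best contraction rate of $S$. The cones $V(S,A_\sigma^Tc/r)$ with $0<r<\lambda^*/\Lambda(S,\epsilon)$ are nested and have measure greater than $\epsilon$. Implication (7) can fail only if $\sigma$ misses their intersection, which has probability at most $(1-2\epsilon/M)^N$.

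**Remark 2.** For a polytope, $\Lambda$ can be bounded without further observations. Draw $m=\lfloor1/(2\epsilon)\rfloor$ uniform points $z_j\in\mathbb S$, and let $P$ be the convex hull of $0$ and the points $z_j/\|z_j\|_S$. Compute $\hat\Lambda:=\inf\{\lambda>0:S\subseteq\lambda P\}$ by one linear program per vertex of $S$. Let $a$ attain (5). With probability at least $(1-\epsilon)^m\ge1/2$, no $z_j$ lies in $V(S,a)$. Then $h_P(a)\le1$, so $\hat\Lambda\ge\Lambda(S,\epsilon)$. The largest of $J$ independent values of $\hat\Lambda$ is therefore an upper bound with probability at least $1-2^{-J}$.

### C. Optimality of the guarantee

**Theorem 2.** Let $S$ be a symmetric C-polytope, $\epsilon\in(0,1/2)$ and $M\ge1$. There is a system with $M$ distinct modes and $\rho(\mathcal A)=0$ such that:

(i) $S$ is not $\lambda$-contractive for any $\lambda<\Lambda(S,\epsilon)$;

(ii) for $X=S$ and every $N$, we have $\tilde R_\infty=S$ with probability at least $(1-2\epsilon/M)^N$.

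*Proof:* Let $a$ attain $\Lambda:=\Lambda(S,\epsilon)$, and choose $b\in\partial S$ with $a^Tb=0$. Set $A_1:=ba^T$, and $A_\sigma:=A_1/(\sigma\Lambda)$ for $\sigma\ge2$. Every product of two modes vanishes. By symmetry, $\|A_1x\|_S=|a^Tx|$, whose maximum over $S$ is $\Lambda$. This proves (i) and shows that the other modes map $S$ into itself.

An observation can therefore violate (2) with $r=1$ only if $\sigma_i=1$ and $x_i\in\pm V(S,a)$. This has probability at most $2\epsilon/M$. If no observation does so, then $\Omega(S)\subseteq S$ and the iteration stays at $S$. $\Box$

Consider any guarantee of the following form, as in [11]: for all stable systems with $M$ modes and all $X$, the set $\tilde R_\infty$ is $f(\tilde R_\infty)$-contractive with probability at least $1-\beta$. The function $f$ may depend on $N$, $M$ and $\beta$. By Theorem 2, having $f(S)<\Lambda(S,\epsilon)$ for even one symmetric $S$ requires
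$$N\ge N_*:=\frac{\ln\beta}{\ln(1-2\epsilon/M)}.$$
Conversely, fix $n,M,\epsilon$ and let $\beta\to0$, with $s\to1$ slowly enough. Then Theorem 1 provides $f=\Lambda(\cdot,\epsilon)$ with $(1+o(1))N_*$ samples.

For fixed $\beta$, take $\epsilon$ to be a small multiple of $1/N$ and apply Lemma 1(ii). It follows that $f(S)-1$ is at least of order $N^{-2/(n-1)}$ for every symmetric $S$. We show next that this exponent is attained.

### D. Convergence rates and exact invariance

If $\omega_N$ is $\epsilon$-piercing, then for each unit vector $c$ the cone $\{x:c^Tx>\delta(\epsilon)\|x\|\}$ contains a point $\pm x_i$. Hence $\delta(\epsilon)\mathbb B\subseteq Q\subseteq\mathbb B$.

**Theorem 3.** Suppose that $\rho(\mathcal A)<1$ and that $\omega_N$ is $\epsilon$-piercing. Write $\delta=\delta(\epsilon)$.

(i) Let the modes be invertible and let $\delta\mathbb B\subseteq X\subseteq\mathbb B$, for instance $X=Q$. Choose $k\ge0$ with $\|G\|\le1$ for all $G\in\mathcal A^{k+1}$. Let $\bar\kappa$ be the maximum of $\kappa(G\mathbb B)$ over $G\in\mathcal A^0\cup\dots\cup\mathcal A^k$. If $\bar\kappa\epsilon<1/2$, then
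$$\Lambda(\tilde R_\infty,\epsilon)\le\delta(\bar\kappa\epsilon)^{-(k+2)}.$$

(ii) Let the modes and the C-polytope $X$ be arbitrary. Put $d=d(X)$, $D=D(\tilde R^\eta_\infty)+\eta$ and $\zeta=(2nD^n\epsilon/d)^{1/(n-1)}$. If $\zeta\le\eta$, then $\tilde R^\eta_\infty$ is $\lambda$-contractive with
$$\lambda=\frac{1+\zeta^2/(\eta d)}{\delta\,(1+\eta\delta/D)}.\tag{9}$$

*Proof:* (i) Write $S=\tilde R_\infty$ and $\bar\delta=\delta(\bar\kappa\epsilon)\le\delta$. Let $R$ be the convex hull of the ellipsoids $G\mathbb B$, with $G\in\mathcal A^j$ and $j\le k$. It is invariant and contains $X$, so $S\subseteq R_\infty\subseteq R$. By Lemma 1(ii), these ellipsoids and their positive multiples have inflation factor at most $1/\bar\delta$. By Lemma 1(i), so does $R$.

We claim that $\bar\delta^{j+1}G\mathbb B\subseteq S$ for $G\in\mathcal A^j$ and $j\le k$. For $j=0$ this follows from $X\subseteq S$. Suppose that $E:=\bar\delta^{j+1}G\mathbb B\subseteq S$. Then
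$$\|\xi y_i\|_S\le\|\xi x_i\|_S\le\|\xi x_i\|_E,$$
and (7) gives $\bar\delta AE\subseteq S$ for every mode $A$. This proves the claim by induction. Hence $\bar\delta^{k+1}R\subseteq S\subseteq R$, and Lemma 1(i) gives the result.

(ii) Write $S=\tilde R^\eta_\infty=K+\eta Q$, where $K=\operatorname{conv}(X\cup\Omega(S))$. The set $T:=K+\eta\mathbb B$ satisfies $\delta T\subseteq S\subseteq T\subseteq D\mathbb B$. Lemma 1(i) and (iv) give $\Lambda(S,\epsilon)\le(1+\zeta^2/(\eta d))/\delta$. Moreover,
$$(1+\eta\delta/D)K\subseteq K+\eta\delta\mathbb B\subseteq S.$$
Since $\Omega(S)\subseteq K$, the constraints (2) hold with $r=(1+\eta\delta/D)^{-1}$. Now apply (7). $\Box$

Every quantity in (9) is known once the set has been computed, so the user can check whether a given $\eta$ certifies invariance.

**Corollary 2.** Fix a stable system, $\beta\in(0,1)$ and $s\in(1/2,1)$. Put $\vartheta_N:=(\ln N/N)^{1/(n-1)}$. The following hold for all large $N$, with positive constants $c_1,c_2,c_3$ independent of $N$.

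(i) Let the modes be invertible and $X=Q$. With probability at least $1-\beta$, the set $\tilde R_\infty$ is contractive with the certified rate $\Lambda(\tilde R_\infty,\epsilon_N)\le1+c_1\vartheta_N^2$.

(ii) Let the modes be arbitrary, let $X$ be fixed, and take $\eta=c_2\vartheta_N$. With probability at least $1-\beta$, formula (9) certifies a rate $\lambda<1$. The polytope $\tilde R^\eta_\infty$ is then invariant, and
$$R_\infty\subseteq\tilde R^\eta_\infty\subseteq R_\infty+c_2H\vartheta_N\mathbb B.$$

(iii) Suppose that $\nu:=\max_{A\in\mathcal A}\|A\|>1$. If a C-polytope $S$ is $\lambda$-contractive with $\lambda=\lambda_{\rm cap}(S,\epsilon^+)$, where $\mathcal B_{\rm cap}(\epsilon;N)\le\beta$, then $\lambda\ge1+c_3\vartheta_N$.

*Proof:* The sample is $\epsilon_N$-piercing with probability at least $1-\beta$. Part (i) follows from Theorem 3(i), since $1-\delta(\bar\kappa\epsilon_N)=O(\vartheta_N^2)$.

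For (ii), Proposition 1 gives $D\le\bar D:=D(R_\infty)+H+1$ when $\eta\le1$. Thus $\zeta\le c\vartheta_N$ with $c$ independent of $\eta$. For $c_2\ge c$, (9) yields
$$\ln\lambda\le\Big(\frac{c^2}{c_2d}-\frac{c_2}{\bar D}\Big)\vartheta_N+O(\vartheta_N^2).$$
Choose $c_2$ so that the bracket is negative. The inclusions follow from the minimality of $R_\infty$ and Proposition 1.

For (iii), $\lambda$-contractivity implies $D(S)/d(S)\ge\nu/\lambda$. So either $\lambda\ge\sqrt\nu$, or Lemma 2(ii) gives $\lambda\ge1+\frac{\ln\nu}{2\pi}\tan\theta(\epsilon^+)$. By Corollary 1, $\theta(\epsilon^+)$ is at least of order $\vartheta_N$. $\Box$

Suppose that the modes are invertible and the Euclidean ball is not invariant. Up to logarithms, certifying the rate $1+t$ now takes of order $t^{-(n-1)/2}$ samples. The guarantee of [11] needs of order $t^{-(n-1)}$, whatever the initial polytope.

### E. Noise and state-dependent switching

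In this subsection, $\mathcal A$ is any compact set of matrices, and the pairs $(x_i,y_i)$ are i.i.d. copies of a pair $(x,y)$ with $x$ uniform on $\mathbb S$. We assume only that, for some $p>0$,
$$\mathbb P(c^Ty\ge c^TAx\mid x)\ge p\quad\text{a.s., for all }A\in\mathcal A,\ c\in\mathbb R^n.\tag{10}$$
The model of Section II satisfies (10) with $p=1/M$. With independent symmetric noise added to $y$, it does so with $p=1/(2M)$.

**Theorem 4.** Let $\epsilon\in(0,1/2)$ and $s\in(0,1)$.

(i) Assume (10) and $N>\max\{2n,8/(sp\epsilon)\}$. Then (7) holds for all $S,T,r$ with probability at least
$$1-2C_{n,s}\,\epsilon^{1-n}(eN/n)^{2n}\,2^{-sp\epsilon N/2}.$$

(ii) Let $p\le1/2$, let $S$ be a symmetric C-polytope, and let $1/\Lambda(S,\epsilon)<r<1$. There are two stable systems with finitely many modes and noise-free data satisfying (10), such that $S$ is $r$-contractive for the first and is not invariant for the second. Every test of invariance based on $N$ samples errs with probability at least $1/2-p\epsilon N$ on one of them.

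*Proof:* (i) We use the following bound [19, Appendix A2]. Consider a suitably measurable class of VC dimension at most $m$, and $N>\max\{m,8/q\}$ i.i.d. points. The probability that some member of probability at least $q$ contains none of the points is at most $2(2eN/m)^m2^{-qN/2}$.

Call a cone $V$ *missed* if, for some $A\in\mathcal A$ and $c\in\mathbb R^n$, no observation lies in
$$\{(x,y):x\in V,\ c^Ty\ge c^TAx\}.$$
For fixed $V$, these sets are traces of homogeneous half-spaces of $\mathbb R^{2n}$, so their VC dimension is at most $2n$. Each has probability at least $p\mu(V)$. Hence $\Gamma$ is missed with probability at most $2(eN/n)^{2n}2^{-sp\epsilon N/2}$. Subcones of missed cones are missed. The Markov argument of Theorem 1 therefore shows that, with the stated probability, no open convex cone of measure at least $\epsilon$ is missed.

Assume the left side of (7), let $h_T(c)\le1$, and put $a=A^Tc/r$. An observation with $x_i\in V(S,a)$ and $c^Ty_i\ge c^TAx_i$ would satisfy $\|y_i\|_T\ge ra^Tx_i>r\|x_i\|_S$, which is excluded. So $V(S,a)$ is missed, and we conclude as in Theorem 1.

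(ii) Write $\|x\|_S=\max_{g\in F}g^Tx$ with $F=-F$ finite, and take $a,b$ as in the proof of Theorem 2. Define
$$\mathcal A_0:=\{rbg^T:g\in F\},\qquad\mathcal A_1:=\mathcal A_0\cup\{rba^T\}.$$
Since $|g^Tb|\le1$ and $a^Tb=0$, both joint spectral radii are at most $r$. The best contraction rates of $S$ are $r$ and $r\Lambda(S,\epsilon)>1$, respectively.

For $\mathcal A_0$, let $y=\pm r\|x\|_Sb$ with equal probabilities. For $\mathcal A_1$, use the same law except when $|a^Tx|>\|x\|_S$. In that case, move probability $p$ from the outcome with the sign of $a^Tx$ to the outcome $rba^Tx$. In both systems, $\{Ax:A\in\mathcal A_j\}$ lies in a segment whose endpoints each have probability at least $p$, so (10) holds.

The two laws of $(x,y)$ are within total variation $2p\epsilon$. Hence the two error probabilities of any test sum to at least $1-2p\epsilon N$. $\Box$

Thus, with noise-free data and fixed $n$, a set with contraction rate at most $1/\Lambda(S,\epsilon)$ is certified invariant from $O(\frac1{p\epsilon}\ln\frac1{p\epsilon\beta})$ samples. For symmetric polytopes, $p\le1/2$ and any larger rate below one, every method needs of order $1/(p\epsilon)$ samples. This includes methods based on identification.

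## V. Analytical example

The improvement also concerns the dimension and the shape of the set. Let $X=[-1,1]^{n-1}\times[-1/\tau,1/\tau]$ with $\tau\ge1$, and suppose that $X$ is invariant, so that $\tilde R_\infty=X$. We wish to certify the rate $1+t$, with $t\in(0,1]$ and $\beta\le1/2$.

Here $\tan\varphi(X)\ge\tau\sqrt{n-1}$. By Lemma 2(ii), the guarantee of [11] requires $2\theta(\epsilon)\le t/(\tau\sqrt{n-1})$. We have $\epsilon\le v_{n-1}\theta(\epsilon)^{n-1}/(nv_n)\le\theta(\epsilon)^{n-1}/2$, and $\mathcal B_{\rm cap}\le1/2$ forces $N\ge M/(2\epsilon)$. That guarantee therefore needs
$$N\ge M\big(2\tau\sqrt{n-1}\big)^{n-1}\,t^{-(n-1)}.$$

On the other hand, $\kappa(X)\le\tau(\pi e/2)^{n/2}$, so Lemma 1(iii) applies with $\epsilon=t^{n-1}/(4n\tau(2\pi e)^{n/2})$. For $s=2^{-n/2}$, Lemma 3(i) gives $\ln C_{n,s}=e^{O(n)}$. By Theorem 1, it suffices to take
$$N=e^{O(n)}\,M\tau\,t^{-(n-1)}\ln\frac{M\tau}{t\beta},$$
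with an absolute constant in the exponent. The dependence on the aspect ratio drops from $\tau^{n-1}$ to $\tau$, up to a logarithm. For the cube, the dependence on the dimension drops from superexponential to exponential.

## VI. Conclusions

The contraction rate that can be certified from a polytope consistent with the data is governed by the measure of its violation cones. The resulting guarantee is asymptotically optimal for symmetric polytopes, among guarantees based on the computed set. It doubles the exponent of convergence for invertible modes and round initial sets, and with padding it yields exact invariance for every stable system once $N$ is large. We have not optimized $C_{n,s}$. Reducing it for the particular set $\tilde R_\infty$ would make the guarantee useful at smaller sample sizes.

## Appendix

**Proof of Lemma 1.** (i) Since $\|x\|_S\le\|x\|_T/\alpha$, we have $V(T,\alpha a)\subseteq V(S,a)$. So $\mu(V(S,a))\le\epsilon$ implies $h_S(a)\le h_T(a)\le\Lambda(T,\epsilon)/\alpha$. For $S=\operatorname{conv}\bigcup_jS_j$, use $V(S_j,a)\subseteq V(S,a)$ and $h_S=\max_jh_{S_j}$.

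(ii) Take $u\in S$ with $\|u\|=D(S)$, and put $a=u/(\delta(\epsilon)\|u\|^2)$. Then $h_S(a)=1/\delta(\epsilon)$. Since $\|x\|_S\ge\|x\|/\|u\|$, we have $V(S,a)\cap\mathbb S\subseteq\mathrm{Cap}(u,\theta(\epsilon))$. This proves the lower bound.

For $S=G\mathbb B$, we have $\kappa:=\kappa(S)=\|G\|^n/|\det G|$ and $V(S,a)=GV'$, where $V'=V(\mathbb B,G^Ta)$. If $h_S(a)=\|G^Ta\|>1/\delta(\kappa\epsilon)$, then $\mu(V')>\kappa\epsilon$. Since $GV'\cap\mathbb B$ contains $G(V'\cap\mathbb B)/\|G\|$, we get $\mu(GV')\ge\mu(V')/\kappa>\epsilon$.

(iii) Suppose that $h_S(a)>1+t$. Put $c=a/h_S(a)$, choose $u\in S$ with $c^Tu=1$, and let $\Delta:=u+t(S\cap c^\perp)$. For $x\in\Delta$,
$$a^Tx=h_S(a)>1+t\ge\|x\|_S,$$
so $\Delta\subseteq V(S,a)$. By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. Hence $\operatorname{vol}S\le2\operatorname{vol}_{n-1}(S\cap c^\perp)/\|c\|$.

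The pyramid with apex $0$ and base $\Delta$ has height $1/\|c\|$, so its volume is at least $t^{n-1}\operatorname{vol}(S)/(2n)$. It lies in $(1+t)D(S)\mathbb B$. Therefore $\mu(V(S,a))\ge t^{n-1}/(2n(1+t)^n\kappa(S))>\epsilon$.

(iv) Put $T=K+\eta\mathbb B$ and $t=\zeta^2/\eta\le\eta$, and suppose that $h_T(a)>1+t/d$. Let $c=a/\|a\|$, let $z$ maximize $c^Tz$ over $K$, and put $h=h_T(c)=c^Tz+\eta$. Then $h-t\ge d$. The disc
$$\Delta:=(z+\eta\mathbb B)\cap\{x:c^Tx=h-t\}$$
has radius $\sqrt{2\eta t-t^2}\ge\zeta$. For $x\in\Delta$,
$$a^Tx=h_T(a)\frac{h-t}h\ge\frac{h_T(a)}{1+t/d}>1\ge\|x\|_T,$$
so $\Delta\subseteq V(T,a)$. The pyramid with apex $0$ and base $\Delta$ lies in $D\mathbb B$. Its volume is at least $dv_{n-1}\zeta^{n-1}/n=2v_{n-1}D^n\epsilon>v_nD^n\epsilon$. Hence $\mu(V(T,a))>\epsilon$. $\Box$

**Proof of Lemma 2.** Write $\theta=\theta(\epsilon)$, $\delta=\delta(\epsilon)$ and $\lambda=\lambda_{\rm cap}(S,\epsilon)$.

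(i) Suppose that $h_S(a)=a^Tu>\lambda$ for a vertex $u$, and let $\hat u=u/\|u\|$. Let $W$ be the set of $x\in\mathrm{Cap}(u,\theta)$ with $a^Tx\ge(\hat u^Tx)(a^T\hat u)$. The isometry $x\mapsto2(\hat u^Tx)\hat u-x$ preserves the cap and reverses this inequality, so $\mu(W)\ge\epsilon/2$. For $x\in W$,
$$a^Tx\ge\delta\,a^T\hat u>\delta\lambda/\|u\|\ge\|x\|_S.$$
The open cone $V(S,a)$ thus contains a neighborhood of the compact set $W$, and its measure exceeds $\epsilon/2$.

(ii) Let a vertex $u$ and a unit facet normal $c$ form the angle $\varphi=\varphi(S)$, so that $h_S(c)=\|u\|\cos\varphi$. Rotate $u/\|u\|$ towards $c$ by the angle $\theta$. The resulting point $x\in\mathrm{Cap}(u,\theta)$ satisfies $\|x\|_S\ge c^Tx/h_S(c)$. Hence
$$\lambda\ge\frac{\cos(\varphi-\theta)}{\cos\varphi\cos\theta}=1+\tan\varphi\tan\theta.$$

On a facet, the angle between a point and the normal increases with the norm of the point, so it is largest at a vertex. Along a unit-speed great circle, $\|x\|_S$ is piecewise of the form $g^Tx$, where $g$ is normal to a facet containing $x/\|x\|_S$. The derivative of $\ln\|x\|_S$ is then $g^T\dot x/g^Tx$, which is at most $\tan\varphi$ in absolute value. Integrate along an arc of length at most $\pi$ between points where $\|x\|_S$ equals $1/D(S)$ and $1/d(S)$. $\Box$

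**Proof of Lemma 3.** (i) The hull of at most $n$ points has zero volume, so $L>n$. Let $\varrho=s^{1/n}$. A half-space that meets $\varrho\mathbb B$ contains a pyramid inside $\mathbb B$ of height $1-\varrho\ge(1-\varrho^2)/2$ over a disc of radius $\sqrt{1-\varrho^2}$. It therefore contains at least a fraction $\alpha$ of $\mathbb B$.

Draw $\ell>n$ uniform points in $\mathbb B$, and put $w=\ell/n$. If their hull does not contain $\varrho\mathbb B$, then some $n$ of them span the boundary of an open half-space that meets $\varrho\mathbb B$ and contains none of the points. This has probability at most
$$2\binom\ell n(1-\alpha)^{\ell-n}\le2\big(e^{1+\alpha}we^{-\alpha w}\big)^n.$$
For $w\ge\frac4\alpha\ln\frac4\alpha$, we have $we^{-\alpha w}\le(\alpha/4)^2$, so the bound is at most $2(e^2/16)^n<1/2$. A polytope containing $\varrho\mathbb B$ has volume greater than $sv_n$, which proves (i).

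(ii) We use the distributional form of Groemer's inequality [20], due to Paouris and Pivovarov [21]. It states that, for $L>n$ and every $v\ge0$, the probability that $L$ independent uniform points of a convex body have a hull of volume greater than $v$ is minimized, among bodies of the same volume, by the ball.

Let $z_1,\dots,z_L$ be independent and uniform in $\mathbb B$, and let $\Gamma_0$ be the convex cone that they generate. Let $\mathcal E$ be the event $s\epsilon\le\mu(\Gamma_0)\le\epsilon$. We define $\Gamma$ as $\Gamma_0$ conditioned on $\mathcal E$.

*Step 1: a lower bound.* Let $V$ be an open convex cone with $\mu(V)\ge\epsilon$. It is either $\mathbb R^n$ or contained in a half-space $\{c^Tx>0\}$. Intersecting it with an open circular cone about $c$ of suitable angle, with $c$ arbitrary in the first case, we may assume that $\mu(V)=\epsilon$.

With probability $\epsilon^L$, all the $z_j$ lie in $V$. They are then independent and uniform in $V\cap\mathbb B$. By the inequality above, their hull has volume greater than $s\epsilon v_n$ with conditional probability at least $1/2$. This hull lies in $\Gamma_0\cap\mathbb B$, and $\Gamma_0\subseteq V\cup\{0\}$. Hence
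$$\mathbb P\big(\mathcal E\text{ and }\Gamma_0\subseteq V\cup\{0\}\big)\ge\epsilon^L/2.\tag{11}$$

*Step 2: small determinants.* Write $|\det(z_1,\dots,z_n)|=\prod_j\pi_j$, where $\pi_j$ is the distance from $z_j$ to the span of its predecessors. By rotation invariance the $\pi_j$ are independent, and $\pi_j$ is distributed as the norm of the projection of $z_1$ on a subspace of dimension $n-j+1$.

Thus $\mathbb P(\pi_n\le t)\le2tv_{n-1}/v_n\le nt$. A two-dimensional projection of $z_1$ has density at most $v_{n-2}/v_n=n/(2\pi)$ on the unit disc, so $\mathbb E[1/\pi_j]\le n$ for $j<n$. Conditioning on $\pi_1,\dots,\pi_{n-1}$ gives
$$\mathbb P(|\det(z_1,\dots,z_n)|\le t)\le n^nt.\tag{12}$$

*Step 3: an upper bound on $\mathbb P(\mathcal E)$.* Choose the $n$ points among the $z_j$ with the largest absolute determinant. Their simplex with the origin lies in $\Gamma_0\cap\mathbb B$, so on $\mathcal E$ this determinant is at most $n!\,v_n\epsilon$. By Cramer's rule, every other point is a combination of the chosen ones with coefficients in $[-1,1]$. It therefore lies in a parallelotope, determined by the chosen points, of volume at most $2^nn!\,v_n\epsilon$.

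A union bound over the $n$ indices, together with (12) and $v_n\le2^n$, gives
$$\mathbb P(\mathcal E)\le\binom Ln n^n\,(2^nn!\,\epsilon)^{L-n+1}\le\tfrac12(2^{n+1}n!)^L\epsilon^{L-n+1}\le\tfrac12C_{n,s}\,\epsilon^{L-n+1}.$$
Here we used $\binom Ln\le2^{L-1}$, $n^n\le2^{n(n-1)}$ and $2\,n!\le n^n$. Dividing (11) by this bound proves (ii). $\Box$
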